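# Multilevel proximal trust-region and sampling methods for nonsmooth optimization with provable speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel optimization methods are used because coarse models are cheap, yet their worst-case bounds for nonconvex problems are typically no better than those of single-level methods. We prove bounds that do show a gain, for the sum of a smooth nonconvex function and a convex nonsmooth function of $n$ variables. First, we give a recursive proximal trust-region method whose iteration counts, rejected steps included, are governed by the differences between consecutive models. Its fine-level count has optimal order, its constants are not exponential in the number of levels, and its stationarity measure tends to zero along the whole sequence. Second, for separable nonsmooth terms and sufficiently accurate hierarchies, we give a randomized multilevel cycle that performs $\sqrt n$ inexact proximal gradient steps in nearly linear time. It finds an $\epsilon$-stationary point in $\tilde O(n+\sqrt n\,\epsilon^{-2})$ expected operations, compared with $n\epsilon^{-2}$ for a single level. We verify the required model accuracy for sparse optimal control of a semilinear elliptic equation.

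## 1. Introduction

This paper concerns the worst-case cost of multilevel methods for the problem

$$\text{minimize } F(x):=f(x)+\phi(x)\quad\text{over }x\in\mathbb R^n, \tag{1}$$

with $f$ smooth and possibly nonconvex, and $\phi$ proper, closed and convex. In optimal control, evaluating $f$ requires solving a partial differential equation (PDE), and $\phi$ collects control costs and bounds. Coarser meshes then supply cheaper models $f_0,\dots,f_{r-1}$ of $f=f_r$.

The proximal trust-region method of Baraldi and Kouri [4] reduces the stationarity measure $h$ of (1) below $\epsilon$ in $O(\epsilon^{-2})$ iterations. Antil [2] obtains this order, together with $h\to0$, for inexact proximal steps. For smooth problems, Gratton, Sartenaer and Toint [13] combined recursive trust regions with the first-order coherent coarse models of Nash [15].

Baraldi, Hintermüller and Wang [3] carried this recursion over to (1). Their main results state that their algorithm RMNTR performs finitely many iterations on each level, that $\liminf h=0$, and that $O(\epsilon^{-2})$ successful Taylor iterations suffice [3, Theorem 5.4, Corollary 5.5, Theorem A.4]. The constant involves a bound on the full Hessians and is exponential in $r$. The bounds for multilevel regularization methods in [6, 17] likewise recover the single-level order. These results do not improve when the coarse models are accurate.

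Gains from cheap models are known in other settings. With a single surrogate, the number of expensive gradients is governed by the smoothness of the difference between objective and surrogate [8, 14, 20]. Those methods update all $n$ variables in their inner iterations. Hierarchies of inexact gradients lower the total cost for convex problems and contractive iterations [16, 19]. For nonconvex problems of the form (1), we know of no earlier multilevel bound with sublinear work per proximal step.

Let $D$ be the initial optimality gap and $n_i$ the dimension of level $i$. Let $\delta_i$ be the Lipschitz constant of the gradient of the difference between models $i$ and $i-1$. We make three contributions.

1. We give a recursive trust-region method that needs no problem constants. Its number of fine-level iterations has leading term $O(\delta_rD\epsilon^{-2})$, with an absolute constant. We bound all iterations on all levels and prove $\lim h=0$, under weaker hypotheses than those of [3] (Theorem 5.2 and Corollary 5.3).
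2. For separable $\phi$, local restrictions and $\delta_i\le\gamma/\sqrt{n_i}$, we give a sampled cycle with total expected cost $\tilde O(n+\sqrt n\,\gamma D\epsilon^{-2})$. This includes all proximal evaluations and transfers (Theorem 5.6).
3. We show that both rates are optimal in high dimension, the second up to logarithmic factors. We also apply them to the semilinear control problem of [3].

Section 2 states the assumptions and Section 3 the algorithms. Section 4 treats the subproblem solver, Section 5 convergence and complexity, and Section 6 the application.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $e_j$ is the $j$th unit vector. Arithmetic operations, random draws and scalar proximal evaluations have unit cost. The notation $\tilde O$ hides a fixed power of $2+r+\log n$ and the dependence on the constant $\nu$ of Assumption 2.2.

## 2. Preliminaries

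### 2.1. Convex analysis

Fix $t>0$ and write $\operatorname{Prox}_{t\phi}(y):=\arg\min_x\{\phi(x)+\frac1{2t}\|x-y\|^2\}$. Define

$$H(x,v):=t^{-1}\|x-\operatorname{Prox}_{t\phi}(x-tv)\|,\qquad h(x):=H(x,\nabla f(x)).$$

Thus $h$ is the stationarity measure of [3]. Both $\operatorname{Prox}_{t\phi}$ and $I-\operatorname{Prox}_{t\phi}$ are nonexpansive, so

$$|H(x,v)-H(x',v')|\le t^{-1}\|x-x'\|+\|v-v'\|. \tag{2}$$

If $\xi\in\partial\phi(x)$, then $H(x,-\xi)=0$, and hence $h(x)\le\|\nabla f(x)+\xi\|$.

Let $x\in\operatorname{dom}\phi$ and $p=\operatorname{Prox}_{t\phi}(x-tv)$. The inclusion $(x-p)/t-v\in\partial\phi(p)$ and convexity give

$$\phi(x)-\phi(x^+)-\langle v,x^+-x\rangle\ge H(x,v)\,\|x^+-x\|\quad\text{for all }x^+\in[x,p]. \tag{3}$$

### 2.2. Model hierarchy

Let $f_i$ be a function of $n_i$ variables, where $1\le n_0\le\dots\le n_r=n$ and $f_r=f$. Given linear restrictions $R_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$, put $Q_r:=I$ and $Q_{i-1}:=R_iQ_i$. The *defects* of the hierarchy are

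$$g_0:=f_0,\qquad g_i:=f_i-f_{i-1}\circ R_i,\qquad d_i:=g_i\circ Q_i .$$

They satisfy $\sum_{j\le i}d_j=f_i\circ Q_i$.

**Assumption 2.1.**

1. The function $\phi$ is proper, closed and convex, $x_0\in\operatorname{dom}\phi$, and $F(x_0)-\inf F\le D<\infty$.
2. Each $d_i$ is differentiable on an open set containing $\operatorname{dom}\phi$, and $\nabla d_i$ is $\delta_i$-Lipschitz on $\operatorname{dom}\phi$.

This assumption is in force throughout, and we write $\Lambda:=\sum_i\delta_i$. In [3] the restrictions are row-orthonormal and all Hessians are bounded by $\kappa_H$, so one may take $\delta_i=2\kappa_H$. For a convergent discretization, $\delta_i$ is much smaller on fine levels.

The next assumption is used only for the sampled cycle.

**Assumption 2.2.** There are $\gamma>0$ and $\nu\ge1$ with the following properties.

1. The nonsmooth term is separable: $\phi(x)=\sum_{j=1}^n\varphi_j(x_j)$.
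2. We have $\|Q_i\|\le1$. Each column of $Q_i$ has at most $\nu$ nonzero entries, which are directly accessible, and $\|Q_ie_j\|^2\le\nu n_i/n$.
3. The gradient $\nabla g_i$ is Lipschitz with constant $\delta_i:=\gamma/\sqrt{n_i}$ on a closed convex set $Y_i\supset Q_i\operatorname{dom}\phi$. Evaluating $\nabla g_i$ and projecting onto $Y_i$ cost $\tilde O(n_i)$.

The averaging restrictions used in [3] satisfy item 2 with $\nu=1$.

## 3. Recursive multilevel algorithms

### 3.1. The trust-region method

For $-1\le i\le r$ and $v\in\mathbb R^n$, define

$$L_i^v(x):=\sum_{j=0}^i d_j(x)+\langle v,x\rangle+\phi(x).$$

Then $L_r^0=F$, and $L_{-1}^v$ is a first-order Taylor model. At a point $x$, the lower-level model of $L_i^v$ is $L_{i-1}^{v'}$ with $v'=v+\nabla d_i(x)$. As in trust-region model management [1], the model is coarsened but the step is not confined to a subspace. Our trust regions bound the length of the path taken on the lower levels.

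Choose a tolerance $\epsilon>0$ and weights $w_i>0$ with $\sum_{i=0}^rw_i\le1$. Put $\tau:=\epsilon/2$. The radii $\Delta_0,\dots,\Delta_r$ start at $t\tau$ and are kept between calls. A run consists of the call $\mathrm{MTR}(r,x_0,0,\infty)$.

**Algorithm 1.** $\mathrm{MTR}(i,x,v,b)$

- **Step 0: Initialization.** Set $\ell=0$.
- **Step 1: Taylor step.** If $i\ge0$, go to Step 2. Otherwise compute $p=\operatorname{Prox}_{t\phi}(x-tv)$, and return $(x,\ell)$ if $\|p-x\|\le t\tau$. If not, set $a=\min\{t\tau,b-\ell\}$, $x\leftarrow x+a(p-x)/\|p-x\|$ and $\ell\leftarrow\ell+a$, and go to Step 5.
- **Step 2: Recursive step.** Set $a=\min\{\Delta_i,b-\ell\}$, $v'=v+\nabla d_i(x)$ and $(x^+,\alpha)=\mathrm{MTR}(i-1,x,v',a)$.
- **Step 3: Acceptance.** Let $\mathrm{ared}=L_i^v(x)-L_i^v(x^+)$ and $\mathrm{pred}=L_{i-1}^{v'}(x)-L_{i-1}^{v'}(x^+)$. The iteration is *successful* if
$$\mathrm{ared}\ge(1-w_i/2)\,\mathrm{pred}\quad\text{and}\quad\|\nabla d_i(x^+)-\nabla d_i(x)\|\le w_i\tau. \tag{4}$$
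In that case set $x\leftarrow x^+$ and $\ell\leftarrow\ell+\alpha$. It is *very successful* if also $\alpha=\Delta_i$.
- **Step 4: Radius update.** If the iteration is unsuccessful, set $\Delta_i\leftarrow a/2$. If it is very successful, set $\Delta_i\leftarrow(1+w_i)\Delta_i$.
- **Step 5: Termination.** Return $(x,\ell)$ if $\ell=b$, or if $i\ge0$ and the iteration was successful with $\alpha<a$. Otherwise go to Step 1.

The weights in Steps 3 and 4 keep the losses on the different levels from compounding.

**Remark 1.** Confining coarse steps to the range of $R_i^\top$, as RMNTR does, can remove all benefit of the hierarchy. Let $r=1$, $x=(x',x'')$, $R_1x=(x'+x'')/\sqrt2$ and $f=f_0\circ R_1$. Let $\phi$ be the indicator of $\{x''=0\}$. No nonzero step in that range is feasible, so RMNTR can move only by fine Taylor steps. Since $\delta_1=0$, Algorithm 1 needs just $O(\log\epsilon^{-1})$ fine iterations by Theorem 5.2. The example also shows that the proximal identity [3, (10)] fails in general, because its left side is constant here. Our proofs use no result of [3].

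### 3.2. A sampled cycle

Algorithm 1 saves evaluations of the fine models, but each Taylor step still touches $n$ variables. Under Assumption 2.2, we avoid this by storing the iterate implicitly and computing only a sample of its entries.

For $u\in\mathbb R^n$, draw $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,n\}$, and form the *sketch* $\mathcal S_b(u):=\frac nb\sum_{k=1}^bu_{j_k}e_{j_k}$. It is unbiased, and

$$\mathbb E\|Q_i(\mathcal S_b(u)-u)\|^2\le\frac nb\sum_ju_j^2\|Q_ie_j\|^2\le\frac{\nu n_i}b\|u\|^2. \tag{5}$$

We sketch the increments of the iterate, in the spirit of SPIDER [12], which samples the terms of a smooth sum. The new difficulty is that one entry of the $k$th iterate depends on $k$ nested proximal maps. We therefore repeatedly replace two consecutive proximal steps by one step with about twice the step size. The schedule is the binary merging of Bentley and Saxe [5].

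Put $m:=\lceil\log_2\sqrt n\,\rceil$, $M:=m+r+3$ and $\eta:=1/(32M^4)$. For each *rank* $l=0,\dots,m$, let

$$\kappa_l:=\Big(\frac2{1-1/M}\Big)^l,\qquad\sigma_l:=\frac{\gamma}{\eta\kappa_l},\qquad I_l:=\{i:n_i<\kappa_l^2\}=\{i:\delta_i>\eta\sigma_l\}.$$

Note that $2^l\le\kappa_l\le3\cdot2^l$, $2\le\sigma_{l-1}/\sigma_l\le3$ and $\emptyset=I_0\subset I_1\subset\cdots$.

A cycle starts from an explicitly stored point $\bar x\in\operatorname{dom}\phi$, with $x=\bar x$, an empty stack and $p_i=\nabla g_i(Q_i\bar x)$. It calls $\mathrm{CYCLE}(m)$ and then writes out $x$, which starts the next cycle. The stack holds increments $u$ with sketches $\hat u$, and $x=\bar x+\sum_{\rm stack}u$. We write $v:=\sum_iQ_i^\top p_i$ for the current gradient estimate. The vectors $x$, $u$ and $v$ are stored implicitly, as described in Lemma 4.2.

**Algorithm 2.** $\mathrm{CYCLE}(l)$

- **Step 1: Recursion.** Set $y=x$. If $l=0$, set $c=0$. Otherwise call $\mathrm{CYCLE}(l-1)$ twice. This pushes two increments $u',u''$ with $u'+u''=x-y$. Set $c=\hat u'+\hat u''$.
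- **Step 2: Update of rank $l$.** Use Algorithm 3 to compute an approximate minimizer $z$ of
$$P(z):=\phi(z)+\langle v,z-x\rangle+\frac{\sigma_l}2\|z-y\|^2+\sum_{i\in I_l}\delta_i\|Q_i(z-y-c)\|^2. \tag{6}$$
- **Step 3: Merging.** Pop $u',u''$ if $l\ge1$. Set $x=z$, and push $u=z-y$ with rank $l$ and a fresh sketch $\hat u=\mathcal S_{\lceil\nu\kappa_l^2\rceil}(u)$.
- **Step 4: Refresh.** For $i\in I_l$, set $p_i=\nabla g_i\big(\operatorname{Proj}_{Y_i}Q_i(\bar x+\sum_{\rm stack}\hat u)\big)$.

The stack holds at most $m+1$ increments, with ranks nonincreasing from bottom to top. An update of rank $0$ is the proximal gradient step $z=\operatorname{Prox}_{\phi/\sigma_0}(x-v/\sigma_0)$. Each cycle contains $2^m\ge\sqrt n$ such steps.

## 4. Subproblem solver

We solve (6) through its dual, so that the result is a single proximal step from $y$. Fix $l$ and write $\sigma=\sigma_l$. For $i\in I_l$, set

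$$A_i:=\sqrt{2\delta_i}\,Q_i,\qquad s_i:=1+2\delta_i/\sigma,\qquad b_i:=\lceil M\nu\kappa_l\sqrt{n_i}\,\rceil .$$

Let $s:=\sum_{i\in I_l}s_i$, and let $A$ have the block rows $A_i$. For $q=(q_i)_{i\in I_l}$, define

$$z(q):=\operatorname{Prox}_{\phi/\sigma}\big(y-(v+A^\top q)/\sigma\big). \tag{7}$$

**Algorithm 3.** Sampled dual ascent

- **Step 0.** If $I_l=\emptyset$, return $\operatorname{Prox}_{\phi/\sigma}(y-v/\sigma)$.
- **Step 1.** Set $q=0$ and $J=\lceil s\ln(2s+1)\rceil$. Draw $j_*\in\{0,\dots,J-1\}$ with probability proportional to $(1-1/s)^{-j_*}$.
- **Step 2.** Repeat $j_*$ times: draw $i\in I_l$ with probability $s_i/s$ and, with a fresh sketch, set
$$q_i\leftarrow q_i+s_i^{-1}\big[A_i\big(\mathcal S_{b_i}(z(q)-y)-c\big)-q_i\big].$$
- **Step 3.** Return $z(q)$.

The output is almost as good as the point $x$ that it replaces. The proof adapts the duality-gap recursion of Shalev-Shwartz and Zhang [18].

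**Proposition 4.1.** *Fix $x\in\operatorname{dom}\phi$, $y$, $v$ and $c$, and put $\mathcal E:=\sum_{i\in I_l}\delta_i\|Q_i(x-y-c)\|^2$. The output $z$ of Algorithm 3 satisfies*

$$\mathbb E\,P(z)\le P(x)+\mathcal E+\eta\sigma\,\mathbb E\|z-y\|^2 .$$

*Proof.* If $I_l=\emptyset$, then $z$ minimizes $P$. Otherwise consider the dual function

$$\Psi(q):=\min_z\Big\{\phi(z)+\langle v,z-x\rangle+\frac\sigma2\|z-y\|^2+\langle q,A(z-y-c)\rangle\Big\}-\frac12\|q\|^2 .$$

It is strongly concave and at most $P^*:=\min P$. The inner minimizer is $z(q)$, so

$$\nabla\Psi(q)=A(z(q)-y-c)-q,\qquad P(z(q))-\Psi(q)=\tfrac12\|\nabla\Psi(q)\|^2. \tag{8}$$

In particular, its maximizer $q^*$ satisfies $\Psi(q^*)=P(z(q^*))=P^*$. By (7), $\nabla\Psi$ is $s$-Lipschitz, and its $i$th block is $s_i$-Lipschitz in $q_i$.

The bracket in Step 2 is an unbiased estimate of $\nabla_i\Psi(q)$. By (5), its variance is at most

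$$V_i:=\frac{2\delta_i\nu n_i}{b_i}\|z(q)-y\|^2\le\frac{2\eta\sigma}M\|z(q)-y\|^2 .$$

Block smoothness shows that updating block $i$ increases $\Psi$ in expectation by at least $(\|\nabla_i\Psi(q)\|^2-V_i)/(2s_i)$.

Let $q^0,\dots,q^J$ be the iterates obtained by continuing Step 2 for $J$ repetitions. Put

$$\Gamma_j:=P^*-\mathbb E\,\Psi(q^j)\ge0,\qquad\pi_j:=\mathbb E\big[P(z(q^j))-P^*-\eta\sigma\|z(q^j)-y\|^2\big].$$

Averaging over $i$ and using (8) gives $\Gamma_{j+1}\le(1-1/s)\Gamma_j-\pi_j/s$. Hence, with $\zeta:=(1-1/s)^J\le1/(2s+1)$,

$$\frac1s\sum_{j=0}^{J-1}(1-1/s)^{J-1-j}\pi_j\le\zeta\Gamma_0 .$$

The weights on the left sum to $1-\zeta$, so $\mathbb E\,\pi_{j_*}\le\Gamma_0/(2s)$.

It remains to bound $\Gamma_0$. We have $q^*=A(z(q^*)-x)+A(x-y-c)$. Moreover, $\|A(x-y-c)\|^2=2\mathcal E$, and optimality of $z(q^*)$ gives $\frac12\|A(x-z(q^*))\|^2\le P(x)-P^*$. Therefore

$$\Gamma_0\le\tfrac s2\|q^*\|^2\le2s\,(P(x)-P^*+\mathcal E),$$

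which proves the claim. ∎

We can now count the work in a cycle.

**Lemma 4.2.** *One cycle has expected cost $\tilde O(n)$. The current iterate can be written out at any time at cost $\tilde O(n)$.*

*Proof.* Represent an increment of rank $l$ by the map $y\mapsto z$ in (7). For this we store the vectors $p_i+\sqrt{2\delta_i}\,q_i$ for $i\in I_l$, each of length less than $\kappa_l^2$. The other $p_i$ do not change while the increment is on the stack.

These maps act coordinatewise, and $x$ is the image of $\bar x$ under their composition along the stack. Hence one entry of $x$, $y$ or $z(q)$ costs $O(\nu M^2)$ operations.

For $i\in I_l$ we have $s_i\le2\kappa_l/\sqrt{n_i}$ and $n_i\le b_i\le2M\nu\kappa_l\sqrt{n_i}$. Updating block $i$ costs $\tilde O(b_i)$, and $J/s=O(M)$. Thus Algorithm 3 has expected cost $\tilde O(1+\sum_is_ib_i)=\tilde O(4^l)$.

The arrays $Q_i(\bar x+\sum\hat u)$ are stored explicitly and changed sparsely at each push and pop. So Steps 3 and 4 of Algorithm 2 also cost $\tilde O(4^l)$. There are $2^{m-l}$ updates of rank $l$, and $\sum_l2^{m-l}4^l\le2\cdot4^m\le8n$. Initialization costs $\tilde O(n)$. ∎

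## 5. Global convergence and complexity

### 5.1. The trust-region method

We first describe a single call. A Taylor step is *retained* by a call if all iterations that enclose it within that call are successful. The retained steps form a polygonal path of length $\ell\le b$ in $\operatorname{dom}\phi$, from the input point to the current iterate. The *gain* of a Taylor step is $aH(x,v)$, which is at least $a\tau$.

**Lemma 5.1.** *Every call in a run of Algorithm 1 terminates, and the following hold.*

1. *A successful iteration on level $i\ge0$ decreases $L_i^v$ by at least $\theta_i$ times the total gain of its retained steps, where $\theta_i:=\prod_{j=0}^i(1-w_j/2)\ge\frac12$.*
2. *An iteration on level $i\ge0$ with $\delta_ia\le w_i\tau/2$ is successful.*
3. *If a call on level $i$ returns $(x,\ell)$ with $\ell<b$, then*
$$H\Big(x,\,v+\sum_{j=0}^i\nabla d_j(x)\Big)\le\tau\Big(1+\sum_{j=0}^iw_j\Big).$$

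*Proof.* We use induction on $i$. On level $-1$ the budget $b$ is finite, so the call terminates. Each step decreases $L_{-1}^v$ by at least its gain, by (3). Item 3 is the exit test in Step 1.

Let $i\ge0$ and put $\theta_{-1}=1$. By induction, $\mathrm{pred}$ is at least $\theta_{i-1}$ times the gain retained by the lower call. Together with (4), this gives item 1. It also gives $\mathrm{pred}\ge\tau\alpha/2$.

Next, $\|x^+-x\|\le\alpha\le a$ and $L_i^v-L_{i-1}^{v'}=d_i-\langle\nabla d_i(x),\cdot\rangle$. If $\delta_ia\le w_i\tau/2$, then

$$|\mathrm{ared}-\mathrm{pred}|\le\frac{\delta_i\alpha^2}2\le\frac{w_i}2\,\mathrm{pred},\qquad\|\nabla d_i(x^+)-\nabla d_i(x)\|\le w_i\tau .$$

This proves item 2. It follows that $\Delta_i$ is bounded away from zero.

The length $\ell$ is bounded by $b$ on the lower levels, and by $2D/\tau$ on level $r$ because of item 1. So a call has finitely many very successful iterations. It then has finitely many unsuccessful ones, since each of these at least halves $\Delta_i$. Any other iteration is successful with $\alpha<\Delta_i$, and it ends the call. Thus the call terminates.

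Finally, a return with $\ell<b$ follows a successful iteration with $\alpha<a$. Item 3 then follows from the induction hypothesis, (2) and the second test in (4). ∎

The first main result counts all iterations, including those inside recursive steps that are later rejected.

**Theorem 5.2.** *Let $B:=60D\epsilon^{-2}+15(r+1)t$. Algorithm 1 returns a point with $h\le\epsilon$. The total number $N_i$ of iterations on level $i\ge0$ satisfies*

$$N_i\le1+\sum_{j=i}^r\frac{4\delta_jB+\log_2(1+B/t)}{w_j}, \tag{9}$$

*and at most $N_0+B/t$ proximal mappings are evaluated.*

*Proof.* The top call returns with $\ell<\infty$, so Lemma 5.1 gives $h\le2\tau=\epsilon$.

Let $S_i$ be the sum of $\alpha$ over all successful iterations on level $i$, and let $U_i$ be the sum of $a$ over all unsuccessful ones. Let $S_{-1}$ be the total length of all Taylor steps. Each call returns the total length that it accepted, so $S_{i-1}\le S_i+U_i$. Also $S_r\le2D/\tau$.

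During the run, the increases of $\Delta_i$ add up to at most $w_iS_i$. An unsuccessful iteration decreases $\Delta_i$ by at least $a/2$. Since $\Delta_i$ stays positive, $U_i\le2t\tau+2w_iS_i$. Downward induction and $\prod_j(1+2w_j)\le e^2$ now give

$$S_{i-1}\le S_i+U_i\le e^2\big(2D/\tau+2(r+1)t\tau\big)\le\tau B. \tag{10}$$

We split the iterations on level $i$ into three groups.

- *Successful iterations that are not very successful.* Each ends a call, so there are at most $N_{i+1}$ of them, where $N_{r+1}:=1$.
- *Very successful iterations before the first unsuccessful one.* If there are $k$ of them, then $t\tau((1+w_i)^k-1)/w_i\le\tau B$. Since $\log_2(1+w_i)\ge w_i$, we get $k\le w_i^{-1}\log_2(1+B/t)$.
- *All other iterations.* By item 2 of Lemma 5.1, there are none if $\delta_i=0$. Otherwise $\Delta_i>w_i\tau/(4\delta_i)$ from the first rejection on, and each iteration in this group contributes more than $w_i\tau/(4\delta_i)$ to $S_i+U_i$. By (10), there are at most $4\delta_iB/w_i$ of them.

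Adding these counts and summing over the levels gives (9). On level $-1$, every pass except the last one of each call has length $t\tau$. The final claim thus follows from (10). ∎

An iteration on level $i$ evaluates only $\phi$, $f_i$, $f_{i-1}$ and the gradients of the latter two, at two points. With $w_r=\frac12$, the number of fine iterations is at most

$$1+8\delta_rB+2\log_2(1+B/t).$$

With $w_i=1/(r+1)$, the leading term of $N_i$ is $240(r+1)D\epsilon^{-2}\sum_{j\ge i}\delta_j$. Under the hypotheses of [3], this is $O((r+1)^2\kappa_HD\epsilon^{-2})$.

Convergence of the whole sequence of stationarity measures follows from a multilevel form of the classical path-length argument [10, Section 6.4].

**Corollary 5.3.** *Run Algorithm 1 repeatedly with tolerances tending to zero, starting each run at the previous output. The sequence $(x_k)$ of all top-level iterates satisfies $\lim_{k\to\infty}h(x_k)=0$.*

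*Proof.* The values $F(x_k)$ decrease to a finite limit $F_\infty$. Fix $k$, let $\tau$ belong to the run containing $x_k$, and suppose $h(x_k)>4\tau$. Put $\Lambda':=t^{-1}+\Lambda$ and $\varrho:=h(x_k)/(2\Lambda')$.

Follow the retained path from $x_k$. The run ends at a point with $h\le2\tau<h(x_k)/2$. By (2), that point lies outside the closed ball of radius $\varrho$ around $x_k$.

Each step on this path uses a vector $v=\sum_i\nabla d_i(y_i)$, where the $y_i$ are vertices of the path between $x_k$ and the start of that step. By (2), every step up to and including the first exit from the ball has $H\ge h(x_k)/2$. These steps have total length at least $\varrho$. Lemma 5.1 therefore gives $F(x_k)-F_\infty\ge\varrho\,h(x_k)/4$. In all cases,

$$h(x_k)\le\max\Big\{4\tau,\sqrt{8\Lambda'(F(x_k)-F_\infty)}\Big\}.$$

Each run is finite, so the right side tends to zero. ∎

### 5.2. The sampled cycle

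Let Assumption 2.2 hold. For an increment $u$ of rank $l$, write $\sigma_u:=\sigma_l$ and

$$\omega(u):=\eta\sigma_u\|u\|^2+\frac1{\eta\sigma_u}\sum_{i=0}^r\delta_i^2\|Q_i(\hat u-u)\|^2 .$$

The sketch is drawn after $u$ is determined. Hence (5), $\delta_i^2n_i=\gamma^2$ and $\gamma/\kappa_l=\eta\sigma_l$ give

$$\mathbb E\,\omega(u)\le M\eta\sigma_u\,\mathbb E\|u\|^2. \tag{11}$$

After finitely many cycles there are only finitely many possible outcomes, so all expectations below are finite.

We need two lemmas. The first bounds the errors from sampling and from outdated gradients, for every outcome.

**Lemma 5.4.** *At the start of every update, $G:=\|v-\nabla f(x)\|$ satisfies*

$$G^2\le M^3\eta\sum_{\rm stack}\sigma_u\omega(u).$$

*Proof.* Fix $i$. Call an increment *old* if it was on the stack when $p_i$ was last computed. At that time the stack was either empty or contained only ranks at least $l$, for some $l$ with $i\in I_l$. Removing an old increment requires an update of higher rank, which would refresh $p_i$. So all old increments are still present.

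Every other increment on the stack was pushed without refreshing $p_i$, so it satisfies $\delta_i\le\eta\sigma_u$. Since $Q_ix\in Y_i$ and the projection is nonexpansive,

$$\|p_i-\nabla g_i(Q_ix)\|\le\sum_{u\text{ old}}\delta_i\|Q_i(\hat u-u)\|+\sum_{u\text{ not old}}\delta_i\|u\|\le\sum_{\rm stack}\sqrt{\eta\sigma_u\omega(u)} .$$

Sum over the $r+1\le M$ levels, and apply the Cauchy–Schwarz inequality to the at most $M$ increments. ∎

The second lemma is a descent estimate for one update.

**Lemma 5.5.** *Conditional on the past, an update of rank $l$ satisfies*

$$\begin{aligned}\mathbb E\big[F(z)+(\tfrac12-3M^3\eta)\sigma_l\|z-y\|^2\big]\le{}&F(x)+(\tfrac12+2M^3\eta)\sigma_l\|x-y\|^2\\&+3\mathcal E+\frac12\sum_{\rm stack}\frac{\sigma_u}{\sigma_l}\omega(u).\end{aligned} \tag{12}$$

*Here $\mathcal E=0$ if $l=0$, and $\mathcal E\le6(\omega(u')+\omega(u''))$ otherwise.*

*Proof.* Smoothness of the $g_i$ gives

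$$f(z)\le f(x)+\langle v,z-x\rangle+G\|z-x\|+\sum_i\frac{\delta_i}2\|Q_i(z-x)\|^2 .$$

The terms with $i\in I_l$ sum to at most $\sum_{i\in I_l}\delta_i\|Q_i(z-y-c)\|^2+\mathcal E$. The other terms sum to at most $\frac12M\eta\sigma_l\|z-x\|^2$. By Young's inequality,

$$F(z)+\frac{\sigma_l}2\|z-y\|^2\le f(x)+P(z)+\mathcal E+\frac{G^2}{2M^3\eta\sigma_l}+M^3\eta\sigma_l\|z-x\|^2 .$$

Now use Proposition 4.1, Lemma 5.4 and the relations

$$f(x)+P(x)=F(x)+\frac{\sigma_l}2\|x-y\|^2+\mathcal E,\qquad\|z-x\|^2\le2\|z-y\|^2+2\|x-y\|^2 .$$

This yields (12).

For $l=0$ the set $I_l$ is empty. For $l\ge1$ we have $x-y-c=(u'-\hat u')+(u''-\hat u'')$, and $\delta_i\le\delta_i^2/(\eta\sigma_l)$ for $i\in I_l$. Thus $\mathcal E\le2(\sigma_{l-1}/\sigma_l)(\omega(u')+\omega(u''))$. ∎

We can now prove the second main result.

**Theorem 5.6.** *Let Assumptions 2.1 and 2.2 hold. Let $z_1,z_2,\dots$ be the outputs of the rank-zero updates in consecutive cycles started at $x_0$. Then*

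$$\sum_{k=1}^\infty\mathbb E\,h(z_k)^2\le1152\,M^5\gamma D. \tag{13}$$

*In particular, $h(z_k)\to0$ almost surely. A point $z$ with $\mathbb E\,h(z)^2\le\epsilon^2$ is obtained at total expected cost*

$$\tilde O\big(n+\sqrt n\,\gamma D\epsilon^{-2}\big). \tag{14}$$

*Proof.* Take expectations in (12) and sum over all updates in finitely many cycles. The values of $F$ telescope. We collect the remaining terms that belong to a fixed increment $u$ of rank $l$.

Its creation contributes $(\frac12-3M^3\eta)\sigma_u\|u\|^2$ to the left side. When it is merged, we have

$$\sigma_{l+1}\|u'+u''\|^2\le(1-1/M)\,\sigma_l\,(\|u'\|^2+\|u''\|^2).$$

So its share of the quadratic term on the right side is at most $(1-1/M)(\frac12+2M^3\eta)\sigma_u\|u\|^2$.

If $l<m$, then $u$ is on the stack at the start of at most $2^{l-l'}$ updates of each rank $l'\le l$, and of one update of rank $l+1$. The ratios $\sigma_u/\sigma_{l'}$ over all these updates sum to at most $l+4\le M$. If $l=m$, there are no such updates. Including the term $3\mathcal E$, the coefficient of $\omega(u)$ is at most $18+M/2\le7M$.

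By (11), the net coefficient of $\sigma_u\mathbb E\|u\|^2$ on the left side is at least

$$\tfrac12-3M^3\eta-\big(1-\tfrac1M\big)\big(\tfrac12+2M^3\eta\big)-7M^2\eta\ge\frac1{2M}-8M^3\eta=\frac1{4M}.$$

Therefore, summing over all increments created,

$$W:=\sum_u\sigma_u\,\mathbb E\|u\|^2\le4MD. \tag{15}$$

For an update of rank zero, $-v-\sigma_0(z-x)\in\partial\phi(z)$. Since $\Lambda\le M\gamma\le\sigma_0$, it follows that $h(z)\le2\sigma_0\|z-x\|+G$. An increment of rank $l$ is present at no more than $2^l$ such updates, and $2^l\sigma_l\le\sigma_0$. Lemma 5.4, (11) and (15) give

$$\sum_k\mathbb E\,h(z_k)^2\le8\sigma_0W+2M^3\eta\sigma_0\sum_u\mathbb E\,\omega(u)\le9\sigma_0W\le1152\,M^5\gamma D .$$

Letting the number of cycles tend to infinity proves (13). In particular, $\sum_kh(z_k)^2$ is almost surely finite.

Finally, let $K:=1+\lfloor1152M^5\gamma D\epsilon^{-2}\rfloor$. Draw $k$ uniformly from $\{1,\dots,K\}$ in advance and return $z=z_k$. Then $\mathbb E\,h(z)^2\le\epsilon^2$, and at most $\lceil K/\sqrt n\,\rceil$ cycles are needed. Lemma 4.2 gives (14). ∎

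A standard doubling scheme removes the need to know $\gamma$ and $D$.

**Corollary 5.7.** *Without knowledge of $\gamma$ or $D$, one can compute a point with certified $h\le\epsilon$. The expected cost is (14) times $O(1+\log^2\gamma)$.*

*Proof.* Use independent rounds $j=0,1,\dots$. In round $j$, for each integer $k$ with $1+k^2\le2^j$, run $\lfloor2^j/(1+k^2)\rfloor$ cycles from $x_0$ with $2^k$ in place of $\gamma$. Evaluate $h$ at a uniformly chosen rank-zero output of each run, and stop if $h\le\epsilon$.

Lemma 4.2 does not require the guess $2^k$ to be valid, so round $j$ has expected cost $\tilde O(2^jn)$. The guess $k=\lceil\log_2\gamma\rceil$ is valid. By (13) and Markov's inequality, every round with $2^j\ge(1+k^2)\lceil8K/\sqrt n\,\rceil$ stops with probability at least $3/4$. The expected costs of these rounds are therefore bounded by a geometric series. ∎

### 5.3. Lower bounds

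We use the following result of Carmon, Duchi, Hinder and Sidford [7, Theorem 2]. There are absolute constants $c_0,C_0>0$ with this property. Suppose $T:=\delta D\epsilon^{-2}\ge C_0$ and the dimension is at least $C_0T^2\log T$. For every randomized algorithm that queries values and derivatives, there is a function $\psi$ with $\delta$-Lipschitz gradient and $\psi(0)-\inf\psi\le D$ on which it needs at least $c_0T$ queries to reach $\|\nabla\psi\|\le\epsilon$ with probability $\frac12$.

**Proposition 5.8.** *Fix row-orthonormal restrictions, constants $\delta_0,\dots,\delta_r$ and a level $i$. Suppose $T:=D\epsilon^{-2}\sum_{j\ge i}\delta_j\ge C_0$ and $n_i\ge C_0T^2\log T$. For every algorithm that accesses the models through values and derivatives, some hierarchy satisfying Assumption 2.1 forces $\Omega(T)$ evaluations on the levels $j\ge i$ before $h\le\epsilon$ is reached with probability $\frac12$.*

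*Proof.* Put $\delta=\sum_{j\ge i}\delta_j$, $\phi=0$ and $x_0=0$. For a function $\psi$ on $\mathbb R^{n_i}$, set $d_j=0$ for $j<i$ and $d_j=(\delta_j/\delta)\,\psi\circ Q_i$ for $j\ge i$. Then $h(x)=\|\nabla\psi(Q_ix)\|$. The levels below $i$ reveal nothing, and any other evaluation is simulated by one query to $\psi$. The cited result applies. ∎

In this regime, the leading term of (9) for $i=r$ and $w_r=\frac12$ is optimal up to an absolute constant. With equal weights, the leading term on every level is optimal up to a factor $O(r+1)$.

Now take $i=r$ and $\delta_r=\gamma/\sqrt n$, and charge $n$ operations for a fine evaluation. The resulting lower bound is $\Omega(\sqrt n\,\gamma D\epsilon^{-2})$. It matches (14) up to the factors hidden in $\tilde O$.

## 6. Application to semilinear optimal control

Let $\Omega=(0,1)^2$, $u_d\in L^2(\Omega)$ and $\alpha,\beta\ge0$. The problem of [3, Section 6.2] is

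$$\min_{|z|\le25}\ \frac12\|u-u_d\|_{L^2}^2+\frac\alpha2\|z\|_{L^2}^2+\beta\|z\|_{L^1},\qquad-\Delta u+u^3=z,\quad u\in H_0^1(\Omega).$$

Take nested uniform triangulations with $n_i=4^in_0$ elements. Controls are piecewise constant and are represented in the $L^2$-normalized indicator basis. States lie in the continuous piecewise linear space $V_i\subset H_0^1(\Omega)$.

Let $f_i$ be the discrete tracking term, let $\phi$ contain the two control costs and the bounds, and let $R_i$ be the $L^2$-projection. Then $\phi$ is separable, and each column of $Q_i$ has the single nonzero entry $\sqrt{n_i/n}$. Let $Y_i$ be the ball of radius $25$.

**Proposition 6.1.** *There is a constant $\gamma$, independent of $i$, $n$, $\alpha$ and $\beta$, such that $\nabla g_i$ is $\gamma n_i^{-1/2}$-Lipschitz on $Y_i$.*

*Proof.* Let $\Pi_i$ be the $L^2$-projection onto the controls of level $i$. Take $\|z\|_{L^2}\le25$ and $\|\xi\|_{L^2}\le1$, and let $u,p,y\in H_0^1(\Omega)$ solve

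$$-\Delta u+u^3=z,\qquad-\Delta p+3u^2p=u-u_d,\qquad-\Delta y+3u^2y=\xi .$$

Let $u_i,p_i,y_i\in V_i$ solve the Galerkin discretization of this system with data $\Pi_iz$ and $\Pi_i\xi$. Differentiating the discrete state equation twice gives

$$(f_i\circ\Pi_i)''(z)[\xi,\xi]=\int_\Omega(1-6u_ip_i)\,y_i^2\,dx. \tag{16}$$

Testing each equation with its solution bounds all six functions uniformly in $H^1$, and hence in $L^6$. So $\Delta u$, $\Delta p$ and $\Delta y$ are bounded in $L^2$. Since $\Omega$ is convex, $u$, $p$ and $y$ are bounded in $H^2$, and their $H^1$-distances to $V_i$ are $O(n_i^{-1/2})$. The elementwise Poincaré inequality shows that $z-\Pi_iz$ and $\xi-\Pi_i\xi$ are $O(n_i^{-1/2})$ in $H^{-1}$.

The map $u\mapsto-\Delta u+u^3$ from $H_0^1$ to $H^{-1}$ is strongly monotone and Lipschitz on bounded sets. Céa's argument therefore gives $\|u-u_i\|_{H^1}=O(n_i^{-1/2})$, and so $\|u^2-u_i^2\|_{L^2}=O(n_i^{-1/2})$. The two linear equations are uniformly coercive. Strang's first lemma [9] then gives the same order for $p-p_i$ and $y-y_i$ in $H^1$.

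By Hölder's inequality and the embedding $H^1\subset L^4$, the value (16) differs from $\int_\Omega(1-6up)y^2\,dx$ by $O(n_i^{-1/2})$. Subtracting the estimates for $i$ and $i-1$ proves the claim for $i\ge1$. For $i=0$ it follows from the boundedness of (16). ∎

For $x_0=0$ we may take $D=\frac12\|u_d\|_{L^2}^2$. With $t=1$ and $w_r=\frac12$, Algorithm 1 solves the state and adjoint equations on the finest mesh only

$$O\big(n^{-1/2}\epsilon^{-2}+\log(2+r+\epsilon^{-1})\big)$$

times. In the usual cost model, where these equations are solved on level $i$ in $\tilde O(n_i)$ operations, Assumption 2.2 holds. Corollary 5.7 then gives the total expected cost $\tilde O(n+\sqrt n\,\epsilon^{-2})$, uniformly in $\alpha,\beta\ge0$.

## 7. Conclusion

An accurate hierarchy lowers the worst-case cost of nonconvex composite optimization. For general $\phi$, the recursive trust-region method attains the optimal order of fine evaluations and drives the stationarity measure to zero. For separable $\phi$ and defects of order $n_i^{-1/2}$, merging proximal steps also reduces the coefficient of $\epsilon^{-2}$ in the total cost from $n$ to nearly $\sqrt n$.

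The second result uses randomization and proximal regularization in place of a ratio test. We have not optimized its logarithmic factors or tested either method numerically. It remains open whether a deterministic method attains (14), and whether $\sqrt n$ can be lowered when the defects decay faster than $n_i^{-1/2}$.
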